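\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amssymb, mathrsfs, amsthm, amsmath}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Core equivalence in two-type unbalanced linear economies:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Clark (2021) states that every two-type unbalanced non-trivial linear economy has a non-competitive core allocation. We show by example that this is false, and give a short proof of the exact condition on endowments and atom sizes under which the conclusion holds. Clark's second theorem, that core equivalence for all two-type non-trivial linear economies with two given distinct preferences rules out atoms, follows for every space of consumers that has room for two types.
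\end{abstract}

\section{Introduction}

The core gives a way to ask when bargaining leads to trade at market prices. \cite{Edgeworth81} and \cite{DebreuScarf63} showed that it does so in the limit as an economy is replicated, and \cite{Aumann64} that it does so exactly when every agent is negligible. \cite{GabszewiczMertens71} and \cite{Shitovitz73} extended the equivalence to economies with large agents, or atoms, who face enough competition from others of their own type.

Without such competition an atom may have market power. \cite{GreenbergShitovitz77} compared its core and competitive utilities when the small agents are all of one type. In that setting \cite{Shitovitz97} showed that maximising the atom's utility, subject to feasibility and individual rationality, gives a core allocation. \cite{Clark21} considered this allocation in linear economies with two types, one of which is a single atom. Theorem 1 of that paper asserts that such an economy has a non-competitive core allocation whenever there are gains from trade.

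That theorem cannot be proved as stated, because it is false. An atom with little to sell already takes all the gains from trade at competitive prices, and the core may then contain only competitive allocations. We prove the conclusion for exactly those economies in Clark's class for which it is true. When the atom faces a continuum, the construction and its verification take two paragraphs (Lemma \ref{monopoly}). The allocation is the one used by Shitovitz and Clark, but a count of units replaces Clark's rescaling of the measure, reduction to two atoms and comparison of demands. The same lemma gives Clark's Theorem 2. The remaining lemmas allow atoms of the second type and show that our condition is necessary.

\section{Model}

\paragraph{The economy} The model is that of \cite{Clark21}. Consumers form a positive and finite measure space $(T,\mathscr{T},\mu)$, and bundles are points of $\mathbb{R}^l_+$.\footnote{This is the domain of Clark's linear utilities and demands. If budget sets were instead taken in all of $\mathbb{R}^l$, no non-trivial linear economy would have a competitive equilibrium. Clark's Theorem 1 would then say only that the core is non-empty, which the first paragraph of the proof of Lemma \ref{monopoly} shows without any extra condition.} An \emph{allocation} is an integrable map $x:T\to\mathbb{R}^l_+$. It is \emph{feasible} if $\int x=\int\omega$, where $\omega$ is the initial allocation. The economy $\mathscr{E}$ is \emph{linear} if each consumer $t$ has a utility function $u_t(y)=a_t\cdot y$ with $a_t\in\mathbb{R}^l_{++}$. The scale of $a_t$ is immaterial.

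An \emph{atom} is a non-null measurable set that cannot be split into two non-null measurable sets. An allocation is almost everywhere constant on an atom, and a measurable set contains almost all or almost none of it. All sets of consumers below are measurable, and we ignore null sets.

\paragraph{Core and competitive equilibrium} A \emph{coalition} is a non-null set $S$ of consumers. It \emph{blocks} $x$ if some allocation $f$ satisfies $\int_S f=\int_S\omega$ and $u_t(f(t))>u_t(x(t))$ for all $t\in S$.

\begin{definition}
A feasible allocation $x$ is in the core $C(\mathscr{E})$ if no coalition blocks it. It is competitive, written $x\in W(\mathscr{E})$, if there is $p\in\mathbb{R}^l_+$ such that $x(t)$ maximises $u_t$ on $\{y\in\mathbb{R}^l_+:p\cdot y\le p\cdot\omega(t)\}$ for almost all $t$.
\end{definition}

We always have $W(\mathscr{E})\subseteq C(\mathscr{E})$, since bundles that all members of a coalition prefer to their competitive ones cost more than the coalition owns.

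\paragraph{Unbalanced economies} An economy is \emph{non-trivial} if $T$ blocks $\omega$. It is \emph{two-type} if $T$ splits into non-null sets $A$ and $B$, on each of which preferences and endowments are constant. It is \emph{unbalanced} if one of these sets, say $A$, is an atom. We call $A$ ``the atom'', although $B$ may contain atoms too.

The atom has utility vector $a$ and total endowment $e=\int_A\omega$. We always describe its bundles by their totals over $A$. Each consumer in $B$ has utility vector $b$ and endowment $w$. Put $\beta=\mu(B)$, and let $m$ be the supremum of the measures of the atoms in $B$, with $m=0$ if there are none.

In a non-trivial economy $w\ne0$, since an atom that owns everything cannot be made better off. We can therefore define
\[
r=\max_{j:\,w_j>0}\frac{a_j}{b_j},\qquad
L=\sum_{j:\,a_j/b_j<r}b_je_j,\qquad
h=\sum_{j:\,a_j/b_j=r}b_jw_j>0 .
\]
Call commodity $j$ \emph{low} if $a_j/b_j<r$. Valued at $b$, the number $L$ is what the atom would like to sell, and $h$ is what one consumer in $B$ can supply of the commodities that the atom most wants in return.

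\section{Results}

\subsection{Main results}

The corrected form of Clark's Theorem 1 is:

\begin{theorem}\label{main}
A two-type unbalanced non-trivial linear economy has a non-competitive core allocation if and only if
\begin{equation}\label{condition}
L>(\beta-m)h .
\end{equation}
If $B$ is atomless the condition is $L>\beta h$. If $B$ is itself an atom the condition always holds.
\end{theorem}

Clark's Theorem 2 needs no such condition:

\begin{theorem}\label{atomless}
Let $(T,\mathscr{T},\mu)$ be a positive and finite measure space that is not a single atom. Let $a\neq b$ be vectors in $\mathbb{R}^l_{++}$, each with coordinates summing to one. If $C(\mathscr{E})\subseteq W(\mathscr{E})$ for every two-type non-trivial linear economy on this space with utility vectors $a$ and $b$, then the space is atomless.
\end{theorem}

The exclusion of a single atom is tacit in Clark's statement. Such a space carries no two-type economy, so the hypothesis would be vacuous.

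The idea is as follows. If $L>\beta h$, the atom can take all the gains from trade in the core, but $B$ cannot supply what the atom would demand at prices that leave $B$ no gain. If $L\le\beta h$, consumers in $B$ can gain in the core only when the atom cannot complete its sales without them. This link between being dispensable and earning no surplus is in the spirit of \cite{Ostroy80}.

\subsection{A counterexample}

We first check directly that some condition is needed.

\begin{proposition}\label{example}
There is a two-type unbalanced non-trivial linear economy with $C(\mathscr{E})=W(\mathscr{E})$.
\end{proposition}

\begin{proof}
Let $B=[0,1]$ with Lebesgue measure, and let $A$ be one further point of measure one. Everyone owns $(2,1)$. The atom's utility is $2y_1+y_2$ and everyone else's is $y_1+y_2$. All prefer the feasible allocation that gives $(11/4,0)$ to the atom and $(5/4,2)$ to the others, so the economy is non-trivial.

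Let $x$ be in the core. The gain $g(t)=x_1(t)+x_2(t)-3$ is non-negative on $B$, as otherwise the losers would block. Put $\sigma=\int_Bg$. The atom holds $3-\sigma$ units in all, so $\sigma\le3$ and its utility $u$ satisfies $u\le6-2\sigma$.

One of the two halves $S$ of $[0,1]$ has $\int_Sg\le\sigma/2$. The coalition $A\cup S$ owns $(3,3/2)$. For any $0\le c<3-\sigma/2$ it can give $(c,0)$ to the atom and have more than $3/2+\sigma/2$ units left, which is enough to make every member of $S$ better off. Since it does not block, $u\ge6-\sigma$.

Hence $\sigma=0$ and $u=6$. The atom holds $(3,0)$ and almost every other consumer holds three units, so $x$ is competitive at prices $(1,1)$.
\end{proof}

The error in \cite{Clark21} is in Lemma 4 there. It claims that each type's demand, at prices equal to the other type's utility vector, is infeasible. The argument given shows only that at least one of the two demands is infeasible. In our example the atom demands $(3,0)$ out of a total of $(4,2)$. Exchanging the types, as the final proof there proposes, does not repair this, because the core construction needs the favoured type to be an atom.

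\subsection{Core allocation}

Fix a two-type unbalanced non-trivial linear economy. Choose the unit of each commodity so that $b=(1,\dots,1)$, and then scale $a$ so that $r=1$. This preserves the core, the competitive allocations, $L$ and $h$. A consumer in $B$ now cares only about her number of units, $|y|=\sum_jy_j$. Commodity $j$ is low if $a_j<1$. The bundle $e$ has $L$ low units. The bundle $w$ has $h$ units that are not low, and all of these have $a_j=1$.

\begin{lemma}\label{monopoly}
If $L>\beta h$, there is a non-competitive core allocation.
\end{lemma}

\begin{proof}
Let $z$ maximise the atom's utility on the compact set
\[
Z=\{y:0\le y\le e+\beta w,\ |y|\le|e|\}.
\]
Then $|z|=|e|$, since otherwise some coordinate $z_j<e_j$ could be raised. Let $x$ give $z$ to the atom and divide the rest equally over $B$, so that $|x(t)|=|w|$ on $B$. In a blocking coalition every member from $B$ must receive more units than she brings. So the coalition includes the atom, and the atom receives no more units than it brings. Its bundle then lies in $Z$ and is no better than $z$. Thus $x$ is in the core.

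Suppose $x$ is competitive at some prices. Choose $k$ with $w_k>0$ and $a_k=1$. No commodity is cheaper than $k$, or else a consumer in $B$ could afford more than $|w|$ units. Hence $z$ has no low units, since replacing them one for one by units of $k$ would be affordable and better for the atom. But the whole economy has only $|e|-L+\beta h<|e|$ units that are not low. This contradicts $|z|=|e|$.
\end{proof}

When $B$ is atomless, this is the entire proof that (\ref{condition}) suffices.

\subsection{Blocking lemma}

For the other cases we describe blocking from the atom's side. Given a feasible allocation $x$, write
\[
z=\int_Ax,\qquad g(t)=|x(t)|-|w|\quad(t\in B),\qquad G(S)=\int_Sg\quad(S\subseteq B).
\]
Call a bundle $y$ \emph{attainable with} a possibly null set $S\subseteq B$ if
\[
0\le y\le e+\mu(S)w\qquad\text{and}\qquad|y|\le|e|-G(S).
\]
Thus the atom can take $y$ from the resources of $A\cup S$ and leave $S$ as many units as it has under $x$. In particular, $e$ is attainable with $\emptyset$ and $z$ is attainable with $B$.

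\begin{lemma}\label{blocking}
A feasible allocation $x$ is in the core if and only if $g\ge0$ almost everywhere and $a\cdot y\le a\cdot z$ for every attainable $y$.
\end{lemma}

\begin{proof}
If $\{g<0\}$ is non-null, it blocks with its endowment. So assume $g\ge0$. Then a blocking coalition cannot lie within $B$, as it would need more units than it owns. It therefore has the form $A\cup S$, and it gives the atom a bundle $y$ attainable with $S$ such that $a\cdot y>a\cdot z$.

Conversely, take such $y$ and $S$. If $S$ is null, then $y\le e$ and the atom blocks alone. Otherwise give the atom $\theta y$, with $\theta<1$ so close to one that $a\cdot\theta y>a\cdot z$. The remainder $R=e+\mu(S)w-\theta y\ge0$ has $|R|=\int_S(|x|+\varepsilon)$ for some $\varepsilon>0$. Give each $t\in S$ the multiple of $R$ with $|x(t)|+\varepsilon$ units. Then $A\cup S$ blocks.
\end{proof}

\paragraph{What the atom can attain} Put $q_j=\max(a_j,1)$ and $V=q\cdot e$. Note that $q\cdot w=|w|$. Let $\lambda\in[0,1]$ satisfy $\lambda\ge a_j$ for all low $j$. If $y$ is attainable with $S$, then
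\begin{align}
a\cdot y&=\lambda|y|+\sum_j(a_j-\lambda)y_j\notag\\
&\le\lambda\bigl(|e|-G(S)\bigr)+\sum_{j:\,a_j\ge1}(a_j-\lambda)\bigl(e_j+\mu(S)w_j\bigr)\notag\\
&=V-\lambda G(S)-(1-\lambda)\bigl(L-\mu(S)h\bigr).\label{bound}
\end{align}
Next let $e'$ and $w'$ be $e$ and $w$ with their low coordinates set to zero. For $0\le\sigma\le L$ define
\[
y_\sigma=e'+\frac{L-\sigma}{h}\,w'.
\]
This is the atom's bundle after it sells its $L$ low units for $L-\sigma$ units with $a_j=1$. We have
\begin{equation}\label{trade}
|y_\sigma|=|e|-\sigma,\qquad a\cdot y_\sigma=V-\sigma,\qquad
y_\sigma\le e+sw\ \text{ if }\ L-\sigma\le sh .
\end{equation}

\subsection{Economies with $L\le\beta h$}

\paragraph{A second atom} An atom in $B$ whose supply is needed can keep part of the gains.

\begin{lemma}\label{second}
If $(\beta-m)h<L\le\beta h$, there is a non-competitive core allocation.
\end{lemma}

\begin{proof}
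Choose an atom $D\subseteq B$ with $L>(\beta-\mu(D))h$. Since $L>0$, there are low commodities. Let $\lambda_0<1$ be the largest $a_j$ among them, and put
\[
\delta=(1-\lambda_0)\bigl(L-(\beta-\mu(D))h\bigr)\in(0,L].
\]
Give $z=y_\delta$ to $A$. As $L\le\beta h$, the remainder $R=e+\beta w-z$ satisfies $R\ge(\delta/h)w$, and $|R|=\beta|w|+\delta$. Give each $t\in B$ a multiple $x(t)$ of $R$, with $|w|$ units if $t\notin D$ and $|w|+\delta/\mu(D)$ units if $t\in D$. This allocation is feasible and has $g\ge0$.

Let $y$ be attainable with $S$. If $S$ contains $D$, then $G(S)=\delta$, and we use (\ref{bound}) with $\lambda=1$. Otherwise $G(S)=0$ and $\mu(S)\le\beta-\mu(D)$, and we use it with $\lambda=\lambda_0$. Either way $a\cdot y\le V-\delta=a\cdot z$. By Lemma \ref{blocking}, $x$ is in the core.

For $t\in D$ we have $|x(t)|>|w|$ and $x(t)\ge cw$ for some $c>0$. The bundle $x(t)+c(x(t)-w)$ is therefore non-negative and better than $x(t)$. It is affordable at any prices at which $x(t)$ is. So $x$ is not competitive.
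\end{proof}

\paragraph{Decentralization} When no atom in $B$ is needed, $A$ can profitably drop some of the consumers who gain, as in Proposition \ref{example}.

\begin{lemma}\label{equivalence}
If $L\le(\beta-m)h$, every core allocation is competitive at prices $q$.
\end{lemma}

\begin{proof}
Let $x$ be in the core and put $\sigma=G(B)$. Lemma \ref{blocking} and (\ref{bound}) with $\lambda=1$ give $g\ge0$ and
\[
V-L\le a\cdot e\le a\cdot z\le V-\sigma ,
\]
so $0\le\sigma\le L$.

Suppose $\sigma>0$. We claim that there is a non-null $D\subseteq\{g>0\}$ such that $S=B\setminus D$ satisfies
\[
L-G(S)\le\mu(S)h .
\]
If $\{g>0\}$ contains an atom, take it for $D$ and use $\mu(S)\ge\beta-m$. If not, repeated splitting gives subsets $D$ of arbitrarily small positive measure. As $\mu(D)\to0$, the left side tends to $L-\sigma$ and the right side to $\beta h\ge L$, so a small enough $D$ will do. Now $0\le G(S)<\sigma\le L$. By (\ref{trade}), the bundle $y_{G(S)}$ is attainable with $S$ and has utility $V-G(S)>V-\sigma\ge a\cdot z$. This contradicts Lemma \ref{blocking}.

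Hence $\sigma=0$. Then $y_0$ is attainable with $B$, so $a\cdot z\ge V$. Thus
\[
q\cdot z\ge a\cdot z\ge q\cdot e,\qquad q\cdot x(t)\ge|x(t)|\ge q\cdot w\quad(t\in B).
\]
Feasibility forces equality throughout, almost everywhere. So each consumer's bundle is affordable at $q$ and has utility equal to that consumer's income. It is optimal because, for either type, no bundle has utility greater than its cost at $q$.
\end{proof}

\paragraph{Proof of the main theorem} It remains to put the cases together.

\begin{proof}[Proof of Theorem \ref{main}]
If (\ref{condition}) holds, apply Lemma \ref{monopoly} or Lemma \ref{second}. If it fails, apply Lemma \ref{equivalence}.

If $B$ is atomless, then $m=0$. If $B$ is an atom, then $m=\beta$ and (\ref{condition}) says $L>0$, which follows from non-triviality. Indeed, $L=0$ gives $a\cdot e=q\cdot e$, and we always have $|w|=q\cdot w$. Any allocation that everyone prefers to $\omega$ would then cost more than $\int\omega$ at prices $q$, and so would be infeasible.
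\end{proof}

The second theorem uses only Lemma \ref{monopoly}.

\begin{proof}[Proof of Theorem \ref{atomless}]
Suppose $A$ is an atom. Then $B=T\setminus A$ has measure $\beta>0$. Give $A$ the utility vector $a$ and $B$ the utility vector $b$, in the original units. These vectors are distinct and have the same sum, so there are $j$ and $k$ with $a_j<b_j$ and $a_k>b_k$. Endow each consumer in $B$ with just one unit of $k$. Endow the atom only with $j$, in a total amount $e_j>\beta b_k/b_j$.

For small $\varepsilon>0$, everyone gains if the atom trades $\varepsilon/b_j$ units of $j$ for $\varepsilon/a_k$ units of $k$, with the trade spread evenly over $B$. So the economy is non-trivial. It has $L=b_je_j>\beta b_k=\beta h$, and Lemma \ref{monopoly} gives a non-competitive core allocation, contrary to the hypothesis.
\end{proof}

\end{document}
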